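\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cu}{\mathcal{C}_\text{u}}
\newcommand{\RTS}{\mathcal{R}_\text{TS}}
\newcommand{\Rout}{\mathcal{R}_\text{out}}

\begin{document}

\title{The Worst-Case Capacity Region of the Two-Way Relay Channel over Uplinks with Given Mutual Informations and Positive Noise Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The restricted two-way relay channel (TWRC) meets the cut-set bound when its uplink is deterministic. This paper determines how much of that guarantee survives noise. Over all finite-alphabet uplinks with given lower bounds on the three multiple-access mutual informations and a given upper bound $h>0$ on the noise entropy, the worst-case capacity region is obtained exactly, for every finite-alphabet downlink. The region is the same whether or not the users adapt to what they receive. In particular, when the restricted cut-set bound allows a common rate $C$, the worst-case loss is $Ch/(C+2h)$ bits per user. The worst case is approached as the uplink alphabets grow. For an explicit family of uplinks, which includes finite-field fading known only to the relay, the capacity region is found to within a gap that does not depend on the field size.
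\end{abstract}

\section{Introduction}

In the two-way relay channel (TWRC)~\cite{wuchoukung05}, two users with no direct link exchange messages through a relay. They reach the relay over a multiple-access channel, the \emph{uplink}, and hear it over a broadcast channel, the \emph{downlink}. The TWRC is \emph{restricted} if the input of each user depends on its message alone.

The cut-set bound~\cite{fongyeung11} is tight for finite-field adder channels~\cite{ongjohnsonkellett11}, and is within $\frac12$ bit of the capacity for Gaussian channels~\cite{namchunglee10}. Both results use the linearity of the uplink. Ong and Johnson~\cite{ongjohnson11} showed that linearity is not needed in the absence of noise: the restricted TWRC meets the cut-set bound for every deterministic uplink and every downlink. One of their motivations is that deterministic channels approximate channels with little noise.

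In this paper, we find how far their theorem extends to uplinks that are not deterministic. We measure the departure from determinism by the \emph{noise entropy}, the entropy of the uplink output given both inputs. Suppose that the alphabets are finite, that the noise entropy is at most $h>0$, and that the restricted cut-set bound allows a common rate $C>0$. We show that the largest common rate that can be guaranteed is exactly
\begin{equation}\label{eq:rstar}
R^*(C,h) \triangleq C-\frac{Ch}{C+2h}.
\end{equation}
When $h$ is much smaller than $C$, each bit of noise entropy can therefore cost each user almost one bit. When $h$ is much larger than $C$, almost half of the cut-set rate can be lost. More generally, we obtain the whole worst-case region for any downlink and any prescribed lower bounds on the uplink mutual informations. The converse also holds for unrestricted codes.

The coding scheme uses known ideas. For part of the time the relay decodes both users~\cite{oechtering08,yilmazknopp11}. For the rest it forwards its observation without loss, as in compress-forward with no quantization~\cite{schnurr07,ongjohnson11}, hash-forward~\cite{yilmazknopp11}, and noisy network coding~\cite{lim11}. G\"und\"uz et al.~\cite{gunduz08} studied combinations of decoding and compression for this channel.

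Our contribution is the converse. On a noisy adder, linear codes let the relay remove the noise without decoding either message. We construct uplinks on which no code of any length, adaptive or not, gains appreciably in this way. We know of no published outer bound for the TWRC that charges the downlink for the uplink noise. The closest converses are those for the one-way relay channel by Zhang~\cite{zhang88} and by Wu and \"Ozg\"ur~\cite{wuozgur15}. We share with them the idea of counting the rate that the relay spends on noise, but we bound this rate by a different method. Two other ingredients have precedents. Fixing likely coordinates until the others are spread out is a technique from communication complexity~\cite{goos16}, and points on lines are a known example of mutual information that cannot be extracted~\cite{chernov02}.

Section~\ref{sec:bounds} gives the inner bound, and Section~\ref{sec:main} proves that it is the worst-case capacity region. The uplinks used there are chosen at random. Section~\ref{sec:explicit} gives explicit uplinks for which the inner bound is tight to within a constant.

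\section{Channel Model}

Nodes 1 and 2 are the users and node 0 is the relay. Node $i$ sends $X_i$ and receives $Y_i$. The channel is memoryless with law $p^*(y_0|x_1,x_2)\,p^*(y_1,y_2|x_0)$, and all alphabets are finite. Logarithms are to base 2, $H_\text{b}$ is the binary entropy function, $x^+=\max\{x,0\}$, and $Y_i^t=(Y_{i,1},\dotsc,Y_{i,t})$.

In a code of length $n$, the messages $W_i\in\{1,\dotsc,2^{nR_i}\}$, $i\in\{1,2\}$, are independent and uniform. The relay input $X_{0,t}$ is a function of $Y_0^{t-1}$. The input $X_{i,t}$ of user $i$ is a function of $W_i$ in a \emph{restricted} code, and of $(W_i,Y_i^{t-1})$ in an \emph{unrestricted} code. User $i$ estimates the other message from $(W_i,Y_i^n)$.

A rate pair is achievable if the average error probability can be made arbitrarily small. The closure of the set of achievable pairs is denoted by $\mathcal{C}$ for restricted codes and by $\Cu$ for unrestricted codes, so $\mathcal{C}\subseteq\Cu$. We say that $\Cu$ is \emph{within $\delta$ bits} of a region $\mathcal{R}$ if $((R_1-\delta)^+,(R_2-\delta)^+)\in\mathcal{R}$ for all $(R_1,R_2)\in\Cu$.

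\section{The Cut-Set Bound and an Inner Bound}\label{sec:bounds}

Let $\Rout$ be the set of non-negative pairs with
\begin{align*}
R_1&\le\min\{I(X_1;Y_0|X_2,Q),\,I(X_0;Y_2)\},\\
R_2&\le\min\{I(X_2;Y_0|X_1,Q),\,I(X_0;Y_1)\},
\end{align*}
for some $p(q)p(x_1|q)p(x_2|q)$ and $p(x_0)$. We call the largest $R$ with $(R,R)\in\Rout$ the \emph{cut-set rate}.

\begin{lemma}[\cite{fongyeung11,ongjohnson11}]\label{lem:known}
$\mathcal{C}\subseteq\Rout$, with equality if the uplink is deterministic.
\end{lemma}

Now fix non-negative numbers $C_1,C_2,C_{12},h$ with
\[
\max\{C_1,C_2\}\le C_{12}\le C_1+C_2,
\]
and put $c\triangleq C_1+C_2-C_{12}$, so that $0\le c\le\min\{C_1,C_2\}$. Let $\mathcal{U}$ be the class of uplinks for which some $p(q)p(x_1|q)p(x_2|q)$ gives
\begin{align*}
I(X_1;Y_0|X_2,Q)&\ge C_1, & I(X_1,X_2;Y_0|Q)&\ge C_{12},\\
I(X_2;Y_0|X_1,Q)&\ge C_2, & H(Y_0|X_1,X_2)&\le h.
\end{align*}
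The three mutual informations of any uplink obey the ordering imposed on $C_1,C_2,C_{12}$, so no case is left out. Define
\begin{align}
\RTS\triangleq\Big\{&(R_1,R_2)\in\mathbb{R}_+^2:\nonumber\\
&\quad R_1\le C_1,\quad R_2\le C_2,\label{eq:ts1}\\
&\quad R_1+R_2\le C_{12}+\alpha c,\label{eq:ts2}\\
&\quad R_1+\alpha h\le I(X_0;Y_2),\label{eq:ts3}\\
&\quad R_2+\alpha h\le I(X_0;Y_1),\label{eq:ts4}\\
&\text{for some }\alpha\in[0,1]\text{ and }p(x_0)\Big\}.\nonumber
\end{align}
This set is compact. The parameter $\alpha$ is the fraction of uplink outputs that the relay forwards without decoding.

\begin{lemma}\label{lem:inner}
For every uplink in $\mathcal{U}$ and every downlink, $\RTS\subseteq\mathcal{C}$.
\end{lemma}

The proof is standard and is given in Appendix~\ref{app:inner}. With $h=0$ and $\alpha=1$, it recovers the equality in Lemma~\ref{lem:known}.

\section{The Worst-Case Capacity of the TWRC with a Noisy Uplink}\label{sec:main}

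Our main result is that no rate pair can be added to Lemma~\ref{lem:inner}, even if the users adapt.

\begin{theorem}\label{thm:main}
Let $h>0$. For every $\delta>0$, there is an uplink in $\mathcal{U}$, with noise entropy at most $h$ at every input pair, such that $\Cu$ is within $\delta$ bits of $\RTS$ for every downlink. Consequently, for every downlink,
\begin{equation}\label{eq:main}
\bigcap_{\text{uplinks in }\mathcal{U}}\mathcal{C}\;=\;\bigcap_{\text{uplinks in }\mathcal{U}}\Cu\;=\;\RTS.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:equal}
Let $C,h>0$, and consider the TWRCs with cut-set rate $C$ and noise entropy at most $h$ at every input pair. In each of them, $(R^*,R^*)\in\mathcal{C}$, where $R^*$ is given by \eqref{eq:rstar}. For every $\delta>0$, one of them has $R\le R^*+\delta$ for all $(R,R)\in\Cu$.
\end{corollary}

\subsection{Expanding Families of Deterministic Uplinks}

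Our uplinks apply a deterministic function that is selected by a random state. Write $[k]=\{1,\dotsc,k\}$, and consider functions $f_s:[k]^2\to[k]$ for $s\in[m]$.

\begin{definition}\label{def:exp}
Let $L\ge2$ and $\gamma\ge0$. The family $\{f_s\}$ is \emph{$(L,\gamma)$-expanding} if the following holds. Let $(A,S)$ have any joint distribution on $[k]^2\times[m]$, and let $Z=(S,f_S(A))$. If $p(a|z)\le1/L$ for all $a$ and all $z$ of positive probability, then there is a $\pi\in[0,1]$ such that
\begin{equation}\label{eq:exp}
I(A;Z)\ge\pi\log k-\gamma,\qquad H(S|A)\le\pi\log m+\gamma.
\end{equation}
\end{definition}

We will apply this to distributions conditioned on what a user has received. It says that, while the input remains uncertain, an observation that captures the information in $Z$ about $A$ must also reveal a matching share of the state.

\begin{lemma}\label{lem:random}
Let $k\ge2$, $m\ge1$, $\ell=\lceil\log(4mk^2)\rceil$, and $L=16\ell^3$. There is an $(L,\log 4L)$-expanding family such that, when $A=(A_1,A_2)$ and $S$ are uniform and independent,
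\begin{equation}\label{eq:full}
\min\{I(A_1;Z|A_2),\,I(A_2;Z|A_1)\}\ge\log k-3.
\end{equation}
\end{lemma}

Random functions have these properties, as we show in Appendix~\ref{app:random}.

Given a family $\{f_s\}$, integers $k_1,k_2\ge1$, and $\lambda\in(0,1]$, define an uplink as follows. User $i$ sends $X_i=(A_i,B_i)\in[k]\times[k_i]$. Each channel use is \emph{active} with probability $\lambda$ and has a uniform state $S\in[m]$, both drawn independently of everything else. With $Z=(S,f_S(A_1,A_2))$, the relay receives
\begin{equation}\label{eq:uplink}
Y_0=\begin{cases}(B_1,B_2,Z),&\text{if the use is active},\\ \text{an erasure},&\text{otherwise}.\end{cases}
\end{equation}
The noise entropy is $H_\text{b}(\lambda)+\lambda\log m$ at every input pair.

\subsection{An Outer Bound}

To use Definition~\ref{def:exp}, we need each uplink input to be either known to the relay or spread over many values. A little side information arranges this for any code.

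\begin{lemma}\label{lem:genie}
Let $G$ and $(A_t)_{t\in\Lambda}$ be finite-valued random variables, where $\Lambda$ is a finite set, and let $L\ge2$. There are a function $J$ of these variables and a random set $T\subseteq\Lambda$ such that
\begin{enumerate}
\item[(a)] $H(J|G)\le|\Lambda|\log(eL)$;
\item[(b)] $T$ and $(A_t)_{t\in T}$ are functions of $(G,J)$;
\item[(c)] $\Pr\{A_t=a|G,J\}\le1/L$ for all $a$, whenever $t\in\Lambda\setminus T$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Start with $T$ empty. Look for a pair $(t,a)$ with $t\notin T$ such that $A_t=a$ has probability above $1/L$, given $G$ and the answers so far. For the first such pair in a fixed order, ask whether $A_t=a$, and add $t$ to $T$ if the answer is yes. Repeat until no such pair remains. No question is asked twice, so the process stops. Let $J$ be the list of answers. Then (b) and (c) hold.

Let $p_j>1/L$ be the conditional probability of a yes at the $j$-th question. We have $H_\text{b}(p_j)\le p_j\log(e/p_j)\le p_j\log(eL)$. Also, $\E\sum_jp_j$ is the expected number of yes answers, which is at most $|\Lambda|$. By the chain rule, $H(J|G)=\E\sum_jH_\text{b}(p_j)$, and (a) follows.
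\end{IEEEproof}

\begin{lemma}\label{lem:outer}
Suppose that $\{f_s\}$ is $(L,\gamma)$-expanding. For the uplink \eqref{eq:uplink} and any downlink, every $(R_1,R_2)\in\Cu$ satisfies
\begin{align}
R_i&\le\lambda\log(kk_i),\quad i\in\{1,2\},\label{eq:o1}\\
R_1+R_2&\le\lambda\log(kk_1k_2)+\alpha\lambda\log k\nonumber\\
&\quad+\lambda(\gamma+\log 2eL),\label{eq:o2}\\
R_1+\alpha\lambda\log m&\le I(X_0;Y_2)+\lambda(\gamma+1),\label{eq:o3}\\
R_2+\alpha\lambda\log m&\le I(X_0;Y_1)+\lambda(\gamma+1),\label{eq:o4}
\end{align}
for some $\alpha\in[0,1]$ and $p(x_0)$.
\end{lemma}

\begin{IEEEproof}
Take an unrestricted code of length $n$, and let $p(x_0)$ be the distribution of $X_{0,t}$ averaged over $t$. Write
\[
W=(W_1,W_2),\quad A_t=(A_{1,t},A_{2,t}),\quad G_t=(Y_{0,t},Y_{1,t}).
\]
Let $\Lambda$ be the set of active times, and set $S_t=0$ for $t\notin\Lambda$.

We may generate the downlink by drawing $Y_{1,t}$ from $p^*(y_1|X_{0,t})$ and setting $Y_{2,t}=\Psi_t(X_{0,t},Y_{1,t})$. Here the $\Psi_t$ are independent random tables, drawn in advance, with $\Psi_t(x_0,y_1)\sim p^*(y_2|x_0,y_1)$. Put $\Theta=(\Lambda,\Psi_1,\dotsc,\Psi_n)$, which is independent of $W$.

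\emph{All distributions and information measures of the code variables below are conditioned on $\Theta$, which we omit from the notation.} Functions may depend on $\Theta$. Expectations and information measures are averaged over $\Theta$, so that $\E|\Lambda|=\lambda n$. With this convention:
\begin{itemize}
\item $X_{1,t}$ is a function of $(W_1,Y_1^{t-1})$, $X_{2,t}$ is a function of $(W_2,G^{t-1})$, and $X_{0,t}$ is a function of $G^{t-1}$.
\item By induction, $(W,S^{t-1},Y_1^{t-1})$ determines $G^{t-1}$, and hence all three inputs at time $t$.
\end{itemize}
As $G^n$ determines $Y_2^n$, Fano's inequality gives
\begin{equation}\label{eq:fano}
H(W_2|W_1,Y_1^n)\le n\epsilon,\qquad H(W_1|W_2,G^n)\le n\epsilon,
\end{equation}
where $\epsilon\to0$ with the error probability.

\emph{Step 1: The uncertainty at the relay.} Given $G^{t-1}$, the pair $(S_t,Y_{1,t})$ is independent of $W$. The rest of $G_t$ takes at most $kk_1k_2$ values if $t\in\Lambda$, and one value otherwise. So $I(W;G^n)\le\lambda n\log(kk_1k_2)$, that is,
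\begin{equation}\label{eq:resid}
H(W|G^n)\ge n\big(R_1+R_2-\lambda\log(kk_1k_2)\big).
\end{equation}
If $W_2$ is also given, then $B_{2,t}$ is known. The same argument and \eqref{eq:fano} then give $R_1\le\lambda\log(kk_1)+\epsilon$.

\emph{Step 2: The downlink rate left for the states.} The variables $(W,S^n,Y_1^{t-1})$ determine $X_{0,t}$, and $Y_{1,t}$ depends on them only through $X_{0,t}$. By concavity of mutual information in the input distribution,
\[
I(W,S^n;Y_1^n)\le\sum_{t}I(X_{0,t};Y_{1,t})\le nI(X_0;Y_1).
\]
By \eqref{eq:fano}, $I(W;Y_1^n)\ge I(W_2;Y_1^n|W_1)\ge n(R_2-\epsilon)$. Hence
\begin{equation}\label{eq:budget}
I(S^n;Y_1^n|W)\le n\big(I(X_0;Y_1)-R_2+\epsilon\big).
\end{equation}

\emph{Step 3: Side information.} For each value of $\Theta$, apply Lemma~\ref{lem:genie} to $G^n$ and $(A_t)_{t\in\Lambda}$, and obtain $J$ and $T$. Put $\bar T=\Lambda\setminus T$ and
\[
V=\big(T,\,(A_{1,t})_{t\in T},\,(B_{1,t})_{t\in\Lambda}\big),\qquad M=(V,Y_1^n).
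\]
Then $V$ is a function of $(G^n,J)$, and so of $(W,G^n)$. It is also a function of $(T,W_1,Y_1^n)$, which we write as $V=v_T(W_1,Y_1^n)$. By Lemma~\ref{lem:genie}(a),
\begin{align}
H(W|M,Y_0^n)&\ge H(W|G^n,J)\nonumber\\
&\ge H(W|G^n)-\lambda n\log(eL).\label{eq:after}
\end{align}

\emph{Step 4: A packing bound.} We claim that
\begin{equation}\label{eq:pack}
H(W|M)\le\E|\bar T|\log k+\lambda n+2n\epsilon.
\end{equation}
Let $N$ be the number of messages $w_1$ with $v_T(w_1,Y_1^n)=V$. These messages are determined by $M$ and include $W_1$. So \eqref{eq:fano} gives $H(W|M)\le\E\log N+n\epsilon$.

To bound $N$, fix $\tau\subseteq\Lambda$ and run the same code on a modified channel. In it, at each time in $\Lambda\setminus\tau$, the symbol $f_{S_t}(A_t)$ is replaced by a fresh uniform element of $[k]$. Let $\tilde p_\tau(\cdot|w_2)$ be the resulting distribution of $(v_\tau(W_1,Y_1^n),G^n)$ given $W_2=w_2$, and let $\tilde p=2^{-|\Lambda|}\sum_\tau\tilde p_\tau$.

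Now take an outcome $(W,V,G^n)$ of the true channel, and any one of the $N$ messages $w_1$. Along the sequence $G^n$, replacing $W_1$ by $w_1$ leaves unchanged the inputs of the relay and of user 2, the symbols $B_{1,t}$ for $t\in\Lambda$, and the symbols $A_{1,t}$ for $t\in T$. Thus, in the modified channel with $\tau=T$, the pair $(w_1,W_2)$ produces $G^n$ with probability $k^{-|\bar T|}p(G^n|W)$. It follows that
\[
\tilde p(V,G^n|W_2)\ge2^{-|\Lambda|}\,2^{-nR_1}N\,k^{-|\bar T|}\,p(G^n|W).
\]
Since $V$ is a function of $(W,G^n)$, and relative entropy is non-negative,
\begin{align*}
n(R_1-\epsilon)&\le I(W_1;V,G^n|W_2)\le\E\log\frac{p(G^n|W)}{\tilde p(V,G^n|W_2)}\\
&\le\lambda n+nR_1-\E\log N+\E|\bar T|\log k.
\end{align*}
This bounds $\E\log N$ and proves \eqref{eq:pack}.

\emph{Step 5: Expansion.} Let $U_t=(M,Y_0^{t-1})$, which determines $T$. Take a value $u$ of $U_t$ for which $t\in\bar T$. Both $U_t$ and $Z_t$ are functions of $(G^n,J)$. Averaging Lemma~\ref{lem:genie}(c) therefore gives
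\[
\Pr\{A_t=a|Z_t=z,U_t=u\}\le1/L.
\]
So \eqref{eq:exp} holds for the distribution of $(A_t,S_t)$ given $U_t=u$, with some $\pi_t(u)\in[0,1]$. Define
\[
\alpha_1\triangleq\frac{1}{\lambda n}\,\E\sum_{t\in\bar T}\big(1-\pi_t(U_t)\big)\in[0,1].
\]

As $A_t$ is a function of $(W,U_t)$, the first part of \eqref{eq:exp} yields
\begin{align*}
I(W;Y_0^n|M)&=\sum_tI(W;Y_{0,t}|U_t)\\
&\ge\E\sum_{t\in\bar T}\big(\pi_t(U_t)\log k-\gamma\big)\\
&\ge\big(\E|\bar T|-\alpha_1\lambda n\big)\log k-\lambda n\gamma.
\end{align*}
When we subtract this from \eqref{eq:pack}, the term $\E|\bar T|$ cancels:
\[
H(W|M,Y_0^n)\le\lambda n(\alpha_1\log k+\gamma+1)+2n\epsilon.
\]
With \eqref{eq:resid} and \eqref{eq:after}, this gives \eqref{eq:o2} for $\alpha=\alpha_1$, up to $2\epsilon$.

Next, $(W,Y_1^n,T,S^{t-1})$ determines $A_t$ and $U_t$. We use the second part of \eqref{eq:exp} for $t\in\bar T$, and the bound $\log m$ for $t\in T$, to get
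\begin{align*}
H(S^n|W,Y_1^n,T)&\le\sum_tH(S_t|A_t,U_t)\\
&\le\lambda n\big((1-\alpha_1)\log m+\gamma\big).
\end{align*}
Since $H(S^n|W)=\lambda n\log m$ and $H(T)\le\lambda n$,
\[
I(S^n;Y_1^n|W)\ge\lambda n(\alpha_1\log m-\gamma-1).
\]
With \eqref{eq:budget}, this gives \eqref{eq:o4} for $\alpha=\alpha_1$, up to $\epsilon$.

\emph{Step 6: The other user.} Exchange the roles of the users. Up to terms of order $\epsilon$, this gives \eqref{eq:o1} for $R_2$, and gives \eqref{eq:o2} and \eqref{eq:o3} for some $\alpha_2\in[0,1]$ and the same $p(x_0)$. All the bounds then hold for $\alpha=\min\{\alpha_1,\alpha_2\}$. Let $\epsilon\to0$. The pairs $(\alpha,p(x_0))$ form a compact set, so the bounds hold for every achievable rate pair and for the limits of such pairs.
\end{IEEEproof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:equal}}\label{sec:proof}

We first note how slack in the constraints becomes a gap in rate. Suppose that $(R_1,R_2)$ satisfies \eqref{eq:ts1}, \eqref{eq:ts3}, and \eqref{eq:ts4} with $\delta$ added on the right, and \eqref{eq:ts2} with $2\delta$ added on the right. Then $((R_1-\delta)^+,(R_2-\delta)^+)\in\RTS$. Indeed, if both rates are at least $\delta$, we keep $\alpha$. Otherwise one of the new rates is zero, and we take $\alpha=0$ and use $C_i\le C_{12}$.

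Choose $\lambda>0$ with $H_\text{b}(\lambda)\le h$, and set
\begin{gather*}
\log k=\lceil c/\lambda\rceil+3,\qquad\log k_i=\lceil(C_i-c)/\lambda\rceil,\\
\log m=\lfloor(h-H_\text{b}(\lambda))/\lambda\rfloor.
\end{gather*}
Take the uplink \eqref{eq:uplink} with the family of Lemma~\ref{lem:random}. Its noise entropy is at most $h$. For uniform inputs, \eqref{eq:full} gives
\[
I(X_1;Y_0|X_2)\ge\lambda(\log k_1+\log k-3)\ge C_1,
\]
and likewise for user 2. Since $I(A;Z)\ge I(A_1;Z|A_2)$, we also have
\[
I(X_1,X_2;Y_0)\ge(C_1-c)+(C_2-c)+c=C_{12}.
\]
So the uplink is in $\mathcal{U}$.

Now let $\lambda\to0$. Then $\lambda\log k\to c$, $\lambda\log k_i\to C_i-c$, and $\lambda\log m\to h$. Moreover, $\ell=O(1/\lambda)$, so $\lambda\gamma$ and $\lambda\log L$ are $O(\lambda\log(1/\lambda))$ and tend to zero. Hence \eqref{eq:o1}--\eqref{eq:o4} converge to \eqref{eq:ts1}--\eqref{eq:ts4}, uniformly in $\alpha$, in $p(x_0)$, and in the downlink. For small enough $\lambda$, $\Cu$ is therefore within $\delta$ bits of $\RTS$ for every downlink. As $\delta$ is arbitrary and $\RTS$ is closed, this and Lemma~\ref{lem:inner} give \eqref{eq:main}. $\hfill\blacksquare$

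For the corollary, put $C_1=C_2=C_{12}=C$. A TWRC with cut-set rate $C$ and noise entropy at most $h$ has its uplink in $\mathcal{U}$, and some $p(x_0)$ makes both downlink mutual informations at least $C$. By Lemma~\ref{lem:inner}, it supports the common rate
\begin{equation}\label{eq:maxmin}
\max_{0\le\alpha\le1}\min\Big\{\frac{(1+\alpha)C}{2},\;C-\alpha h\Big\}=R^*,
\end{equation}
where the maximum is at $\alpha=C/(C+2h)$. Conversely, combine the uplink of Theorem~\ref{thm:main} with a downlink of capacity $C$ in which $Y_1=Y_2$. The cut-set rate is then $C$, and \eqref{eq:maxmin} is the largest common rate in $\RTS$. $\hfill\blacksquare$

\section{An Explicit Family of Uplinks}\label{sec:explicit}

The loss also occurs on simple uplinks that have no erasures and no random tables. Let $\mathbb{F}$ be a field with $k$ elements, and let $d\ge1$. The inputs are $X_1,X_2\in\mathbb{F}$, and the relay receives
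\begin{equation}\label{eq:poly}
Y_0=\Big(S,\;X_1+\sum_{j=1}^dS^{(j)}X_2^{\,j}\Big),
\end{equation}
where $X_2^{\,j}$ is the $j$-th power of $X_2$, and $S=(S^{(1)},\dotsc,S^{(d)})$ is drawn uniformly from $\mathbb{F}^d$ at each use.

\begin{theorem}\label{thm:poly}
Let $C_1=C_2=C_{12}=\log k-1$ and $h=d\log k$. For the uplink \eqref{eq:poly} and every downlink, $\RTS\subseteq\mathcal{C}\subseteq\Cu$, and $\Cu$ is within $\log(d+1)+4$ bits of $\RTS$.
\end{theorem}

\begin{IEEEproof}
The noise entropy is $h$, and uniform inputs give $I(X_1;Y_0|X_2)=\log k$. Two distinct values of $X_2$ give the same sum in \eqref{eq:poly} with probability $1/k$ over $S$. Two independent uniform values therefore do so with probability at most $2/k$. Entropy is at least the negative logarithm of the collision probability, so Jensen's inequality gives $I(X_2;Y_0|X_1)\ge\log k-1$. Thus the uplink is in $\mathcal{U}$, and Lemma~\ref{lem:inner} applies.

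The uplink has the form \eqref{eq:uplink} with $\lambda=k_1=k_2=1$ and $m=k^d$. We show that its family is $(L,\log L)$-expanding for $L=2d+2$.

Let $(A,S,Z)$ be as in Definition~\ref{def:exp}. For each $z$, divide a circle of length one into arcs of lengths $p(a|z)\le1/L$, labelled by $a$. Independently of $Z$, let $\xi_0$ be uniform on the circle, and put
\[
\xi_j=\xi_0+2j/L+\eta_j,\qquad j\in[d],
\]
where the $\eta_j$ are independent and uniform on $(0,1/L)$. Let $A^{(j)}$ be the label of the arc that contains $\xi_j$ in the division for $Z$. Each $(A^{(j)},Z)$ is distributed as $(A,Z)$. Writing $A^{(<j)}=(A^{(0)},\dotsc,A^{(j-1)})$, we have
\[
I(A^{(j)};A^{(<j)}|Z)\le I(\xi_j;\xi_0,\dotsc,\xi_{j-1})=\log L.
\]

The points $\xi_j$ are more than $1/L$ apart, so $A^{(0)},\dotsc,A^{(d)}$ are distinct. They lie on the graph of a polynomial of degree at most $d$, which expresses $x_1$ in terms of $x_2$ and whose coefficients specify $Z$. By interpolation, they determine $Z$. Hence
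\begin{align*}
H(S|A)=H(Z|A^{(0)})&=\sum_{j=1}^dI(A^{(j)};Z|A^{(<j)})\\
&\le\sum_{j=1}^dI(A^{(j)};Z,A^{(<j)})\\
&\le d\big(I(A;Z)+\log L\big).
\end{align*}
So \eqref{eq:exp} holds with $\pi=H(S|A)/(d\log k)$ and $\gamma=\log L$.

By Lemma~\ref{lem:outer}, every pair in $\Cu$ satisfies \eqref{eq:ts1} with slack $1$, \eqref{eq:ts2} with slack $2\log(d+1)+7$, and \eqref{eq:ts3} and \eqref{eq:ts4} with slack $\log(d+1)+2$. The first paragraph of Section~\ref{sec:proof} completes the proof.
\end{IEEEproof}

For $d=1$, \eqref{eq:poly} is the fading adder $X_1+SX_2$, with the gain known only to the relay. With the noiseless downlink $Y_1=Y_2=X_0\in\mathbb{F}$, the cut-set rate is at least $\log k-1$. By Theorem~\ref{thm:poly}, the largest common rate is $\frac23\log k+O(1)$, with or without adaptation.

\section{The Deterministic Case and Particular Uplinks}

The condition $h>0$ cannot be dropped from Theorem~\ref{thm:main}. If a deterministic uplink has $C_1>0$, then the output takes at least two values for some fixed $x_2$. With a strong downlink, the pair $(1,0)$ is then achievable, and it lies outside $\RTS$ when $C_1<1$.

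Theorem~\ref{thm:main} concerns the worst uplinks in $\mathcal{U}$, and the alphabets in its proof grow as $\delta\to0$. A particular noisy uplink can do better, as the finite-field adder does. The theorem shows that a proof of this must use more about the uplink than the four bounds that define $\mathcal{U}$. We have not determined the worst case for a fixed alphabet size.

\appendices

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

Take $(R_1,R_2)\in\RTS$, with its $\alpha$ and $p(x_0)$. Split $w_i$ into $w_i'$ and $w_i''$, of rates $R_i'=\min\{R_i,\alpha C_i\}$ and $R_i''=R_i-R_i'$. Then
\[
R_i'\le\alpha C_i,\quad R_i''\le(1-\alpha)C_i,\quad R_1''+R_2''\le(1-\alpha)C_{12}.
\]
The last bound follows from \eqref{eq:ts2} if both terms are positive, and from $C_i\le C_{12}$ otherwise. Multiply all rates by a factor just below one. These bounds, and \eqref{eq:ts3} and \eqref{eq:ts4}, are then strict whenever they involve a positive rate. Messages of rate zero need no decoding.

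We use many blocks of length $n$, and the relay sends in each block what it obtained in the previous one. The resulting loss of rate vanishes as the number of blocks grows. Let $n'=\lfloor\alpha n\rfloor$.
\begin{itemize}
\item In the first $n'$ uses, the users send $w_1'$ and $w_2'$. They use a common time-sharing sequence drawn from $p(q)$, and independent random codebooks drawn from $p(x_i|q)$.
\item In the other uses, they send $w_1''$ and $w_2''$ with a multiple-access code, which the relay decodes reliably~\cite[Ch.~15]{coverthomas06}.
\item As in~\cite[Sec.~V]{ongjohnson11}, the relay maps what it has directly to a codeword. It holds an independent codeword, drawn from $p(x_0)$, for each possible index $(y_0^{n'},w_1'',w_2'')$.
\end{itemize}

Call $y_0^{n'}$ \emph{plausible} for $(w_1',w_2')$ if its probability given the two codewords is at least $2^{-n'(h+\epsilon)}$. Each pair has at most $2^{n'(h+\epsilon)}$ plausible sequences. By the law of large numbers, the true output is plausible for the true pair with probability tending to one.

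User 1 lists the indices that contain its own $w_1''$ and a sequence that is plausible for its own $w_1'$ and some $w_2'$. The list has at most $2^{n(R_2+\alpha h+\epsilon)}$ entries, is independent of the relay's codebook, and contains the true index with probability tending to one. Joint typicality decoding within the list therefore succeeds for small $\epsilon$, since $R_2+\alpha h<I(X_0;Y_1)$. User 1 now knows $w_2''$ and $y_0^{n'}$. It decodes $w_2'$ as in Shannon's inner bound for the two-way channel~\cite{shannon61}, since $R_2'<\alpha I(X_2;Y_0|X_1,Q)$. User 2 decodes in the same way. $\hfill\blacksquare$

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

Choose all values $f_s(a)$ independently and uniformly in $[k]$. Call $(a,z)$ an \emph{edge} if $z=(s,f_s(a))$ for some $s$. For $E\subseteq[k]^2$ and $F\subseteq[m]\times[k]$, the number $e(E,F)$ of edges in $E\times F$ is a sum of independent indicators with mean $\mu=|E||F|/k$. Such a sum is at least $r$ with probability at most $2^{-r}$ whenever $r\ge6\mu$~\cite[Th.~4.4]{mitzenmacher05}. Both $k^2$ and $mk$ are at most $2^\ell/4$. By the union bound over non-empty $E$ and $F$,
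\begin{equation}\label{eq:disc}
e(E,F)\le\ell|E|+\ell|F|+6|E||F|/k\quad\text{for all }E,F,
\end{equation}
except with probability at most $(\sum_{i\ge1}4^{-i})^2=1/9$.

For a given family, let $\kappa=\Pr\{f_S(A_1,A_2)=f_S(A_1',A_2)\}$, with all four variables independent and uniform. As in the proof of Theorem~\ref{thm:poly}, $I(A_1;Z|A_2)\ge-\log\kappa$. The mean of $\kappa$ over the families is at most $2/k$, so $\kappa\le8/k$ except with probability at most $1/4$. The same holds with the users exchanged. Since $\frac19+\frac14+\frac14<1$, some family satisfies both \eqref{eq:full} and \eqref{eq:disc}.

It remains to show that \eqref{eq:disc} implies expansion. Let $(A,S,Z)$ satisfy $p(a|z)\le1/L$. Define the sets of edges
\begin{align*}
\Gamma_1&=\{(a,z):p(a,z)>(k/L)\,p(a)p(z)\},\\
\Gamma_2&=\{(a,z):p(a,z)>p(a)/L\},
\end{align*}
and let $\pi$ be the probability of $\Gamma_1$. We first bound the probability $\beta$ of the edges in neither set. Each such edge has
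\[
p(a,z)\le\frac1L\min\{p(a),\,p(z),\,k\,p(a)p(z)\}.
\]
For $0\le i,j<2\ell$, let $E_i=\{a:2^{-i-1}<p(a)\le2^{-i}\}$, and define $F_j$ from $p(z)$ in the same way. Then $2^{-i}|E_i|\le2p(E_i)$ and $2^{-j}|F_j|\le2p(F_j)$. By \eqref{eq:disc}, the contribution of $E_i\times F_j$ to $\beta$ is at most
\[
\frac1L\big(2\ell\,p(E_i)+2\ell\,p(F_j)+24\,p(E_i)p(F_j)\big).
\]
The letters outside these classes contribute at most $(k^2+mk)2^{-2\ell}\le2^{-\ell-1}$. Summing over $i$ and $j$, and using $\ell\ge4$,
\[
\beta\le\frac{8\ell^2+24}{16\ell^3}+2^{-\ell-1}\le\frac1\ell.
\]

In the sum that defines $I(A;Z)$, the edges of $\Gamma_1$ contribute at least $\pi\log(k/L)$. By the log-sum inequality, the others contribute at least $(1-\pi)\log(1-\pi)\ge-1$. So
\[
I(A;Z)\ge\pi\log k-\log L-1.
\]
For each $a$, fewer than $L$ states give an edge of $\Gamma_2$. The complement of $\Gamma_2$ has probability at most $\pi+\beta$. Conditioning on the indicator of $\Gamma_2$, and using $\log m\le\ell$, we get
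\begin{align*}
H(S|A)&\le1+\log L+(\pi+\beta)\log m\\
&\le\pi\log m+\log L+2.
\end{align*}
Thus \eqref{eq:exp} holds with $\gamma=\log4L$. $\hfill\blacksquare$

\begin{thebibliography}{99}

\bibitem{wuchoukung05}
Y.~Wu, P.~A. Chou, and S.-Y. Kung, ``Information exchange in wireless networks with network coding and physical-layer broadcast,'' in \emph{Proc. Conf. Inf. Sci. Syst.}, 2005.

\bibitem{fongyeung11}
S.~L. Fong and R.~W. Yeung, ``Feedback enlarges capacity region of two-way relay channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011.

\bibitem{ongjohnsonkellett11}
L.~Ong, S.~J. Johnson, and C.~M. Kellett, ``The capacity region of multiway relay channels over finite fields with full data exchange,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.

\bibitem{namchunglee10}
W.~Nam, S.-Y. Chung, and Y.~H. Lee, ``Capacity of the Gaussian two-way relay channel to within 1/2 bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, 2010.

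\bibitem{ongjohnson11}
L.~Ong and S.~J. Johnson, ``The capacity region of the restricted two-way relay channel with any deterministic uplink,'' arXiv:1111.2102, 2011.

\bibitem{oechtering08}
T.~J. Oechtering, C.~Schnurr, I.~Bjelakovi\'c, and H.~Boche, ``Broadcast capacity region of two-phase bidirectional relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, 2008.

\bibitem{yilmazknopp11}
E.~Y{\i}lmaz and R.~Knopp, ``Hash-and-forward relaying for two-way relay channel,'' arXiv:1102.3082, 2011.

\bibitem{schnurr07}
C.~Schnurr, T.~J. Oechtering, and S.~Sta\'nczak, ``Achievable rates for the restricted half-duplex two-way relay channel,'' in \emph{Proc. Asilomar Conf. Signals, Syst., Comput.}, 2007.

\bibitem{lim11}
S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.

\bibitem{gunduz08}
D.~G\"und\"uz, E.~Tuncel, and J.~Nayak, ``Rate regions for the separated two-way relay channel,'' in \emph{Proc. Allerton Conf. Commun., Control, Comput.}, 2008.

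\bibitem{zhang88}
Z.~Zhang, ``Partial converse for a relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, 1988.

\bibitem{wuozgur15}
X.~Wu and A.~\"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' arXiv:1510.04007, 2015.

\bibitem{goos16}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol.~45, no.~5, 2016.

\bibitem{chernov02}
A.~Chernov, A.~Muchnik, A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Upper semi-lattice of binary strings with the relation `$x$ is simple conditional to $y$','' \emph{Theoret. Comput. Sci.}, vol.~271, 2002.

\bibitem{coverthomas06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{shannon61}
C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, 1961, pp.~611--644.

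\bibitem{mitzenmacher05}
M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing}. Cambridge Univ. Press, 2005.

\end{thebibliography}

\end{document}
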